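# How many parents does a synthetic pattern need? A distribution-free analysis of oversampling for imbalanced learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In imbalanced learning, the minority class is often enlarged with synthetic patterns. The synthetic minority over-sampling technique (SMOTE) interpolates each pattern from two minority samples, its parents. This paper asks whether interpolation can be trusted when the class has an unknown, possibly multi-modal shape. We measure the error by the convex deficit, the largest amount by which the true probability of a convex region exceeds its share of the synthetic patterns. For $N$ independent samples in dimension $d\ge2$, we prove that the expected deficit can be made to vanish uniformly over all distributions if and only if at least $\lfloor d/2\rfloor+1$ parents are allowed. With fewer parents, the worst-case deficit equals 1 for every $N$. This covers the real data, replication and, for $d\ge4$, SMOTE. With $\lfloor d/2\rfloor+1$ parents, a rule that runs in polynomial time for fixed $d$ attains a polynomial rate. With $d$ parents, a rule not known to be efficient attains the rate $N^{-1/d}$ up to logarithmic factors, and no generator has a better worst-case exponent. The guarantees are one-sided and require no density, smoothness or tail assumption.

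**Keywords** SMOTE · Class imbalance · Over-sampling · Convex sets · Halfspace depth · Minimax rate

## 1 Introduction

In fraud detection, medical diagnosis and many other tasks, the class that matters most has the fewest examples. A common remedy is to enlarge this class before training. Replicating its samples lets a flexible classifier draw small islands around them and assign everything else to the majority class. SMOTE (Chawla et al., 2002) was designed to prevent this by placing new patterns between neighboring minority samples.

Such patterns should represent the minority class. To make this question tractable, Elreedy et al. (2024) derived their probability density. They observed that SMOTE can invade the majority region and that it ignores classes made of several sub-concepts. They left two problems for future work: quantifying the deviation from the true distribution, and treating multi-modal classes.

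A user does not know the shape of the minority class. We therefore ask whether any interpolation method is representative for *every* distribution, with a sample size that does not depend on that distribution.

Our requirement is that no convex region receives much less than its true probability. The region may be a sub-concept, a halfspace, or the majority region of a classifier trained on the generated data. Real samples do not meet this requirement uniformly, however many are collected. We show that synthetic patterns can meet it, and that the deciding factor is the number of samples combined in each pattern.

For dimension $d\ge2$, the contributions are the following.

- Every method that combines at most $d/2$ minority samples per pattern fails completely in the worst case, whatever its neighbor rule and weights.
- With $\lfloor d/2\rfloor+1$ samples per pattern, the expected error can be made to decay polynomially in the sample size $N$, uniformly over all distributions. Thus two-parent interpolation can be made uniformly representative exactly when $d\le3$.
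- The best worst-case rate over all generators is $N^{-1/d}$, up to logarithmic factors and constants depending on $d$. It is attained with $d$ samples per pattern.

Section 2 discusses earlier work. Section 3 states and proves the results. Section 4 applies them to SMOTE, to multi-modal classes and to classification. Section 5 lists the remaining questions.

## 2 Related work

Elreedy and Atiya (2019) approximated the mean and covariance of SMOTE patterns, and Elreedy et al. (2024) obtained their density. Sakho et al. (2026) showed that SMOTE with a fixed number of neighbors asymptotically copies the data, and that its density vanishes near the boundary of the support. Kamalov et al. (2026) proved further convergence results. The convergence statements in these works concern a fixed distribution.

Uniform bounds were obtained by Ahmad et al. (2025) for bounded Lipschitz functions, assuming a lower bound on the probability of balls. Xia and Klusowski (2026) relaxed that assumption. Their risk bound for SMOTE has a term of order $N^{-1/d}$ that is absent for replication. Both analyses pay for the Rademacher complexity of the function class, which does not vanish uniformly for convex sets. Methods that combine more than two samples have also been proposed, for example by Bej et al. (2021). We know of no earlier result on how many samples are needed for a distribution-free guarantee.

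Our one-sided criterion comes from Bukh and Nivasch (2017). They showed that a *given* finite set can be approximated in this sense by a multiset whose size depends only on the error and the dimension. In our problem the distribution is unknown and the number of parents is restricted. Approximating the sample is not enough, since the sample approximates itself perfectly and can still have deficit 1.

The proofs borrow several ideas:

- Depth regions go back to Tukey (1975), and the neighborliness of the moment curve is classical (Gale, 1963).
- Smorodinsky et al. (2008) showed that a simplex of about half the dimension reaches a region of large depth. We include a short proof with a weaker constant.
- Combining fractional Helly theorems with linear programming duality is due to Alon and Kleitman (1992).
- Applying Helly's theorem inside a hyperplane to save one dimension appears in Bukh and Jeffs (2022).
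- The comparison with a second sample is due to Vapnik and Chervonenkis (1971).

## 3 Distribution-free analysis of over-sampling

### 3.1 Over-sampling algorithms

Throughout, $d\ge2$ and $N\ge2$. The minority samples $X_1,\dots,X_N$ are independent with a common Borel distribution $P$ on $\mathbb R^d$.

An *over-sampler* is a measurable, possibly randomized rule that maps the samples to a probability measure $Q$. Usually $Q$ is uniform on $M$ generated patterns. The over-sampler has *$q$ parents* if $Q$ is concentrated on convex combinations of at most $q$ samples. Replication and reweighting have one parent. SMOTE has two: it draws a seed, one of the seed's $K$ nearest neighbors, and a uniform point on the segment between them.

Both of our positive results use the procedure below. Write $[N]=\{1,\dots,N\}$. A *placement rule* assigns to the data a distribution $Q_{h,j}$ for each integer $h\ge1$ and each seed $j\in[N]$. Put

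$$\Lambda=(d+2)\log(2N).$$

**Algorithm 1** Over-sampling with a random depth level.

> **repeat**
>
> 1. Draw $U$ uniformly from $(0,1)$ and set $h=\lceil 36\Lambda/U^2\rceil$.
> 2. Independently draw a seed $I$ uniformly from $[N]$.
> 3. Draw a pattern $Z$ from $Q_{h,I}$.
>
> **until** there are $M$ patterns. Let $Q$ be their empirical distribution.

### 3.2 Notation

The *convex deficit* of $Q$ is

$$\Delta(P,Q)=\sup_C\,[P(C)-Q(C)],\tag{1}$$

where $C$ ranges over Borel convex sets. By inner regularity, compact convex sets suffice. Approximating these from outside shows that polytopes with rational vertices suffice, so $\Delta$ is measurable. Define

$$R(N,q)=\inf\ \sup_P\ \mathbb E\,\Delta(P,Q),$$

where the infimum is over all over-samplers with $q$ parents.

For a finitely supported finite measure $\mu$ and $t>0$, the *depth region* is

$$D_t(\mu)=\{z:\ \mu(G)\ge t\text{ for every open halfspace }G\ni z\}.$$

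For data $x_1,\dots,x_N$ and $S\subseteq[N]$, we write $D_h(S)$ when $\mu=\sum_{j\in S}\delta_{x_j}$. Points are always counted with multiplicity. The region $D_h(S)$ grows with $S$. We use two standard facts.

**(D1)** *$D_t(\mu)$ is the intersection of the finitely many polytopes $\operatorname{conv}(\operatorname{supp}\mu\setminus G)$, where $G$ is an open halfspace with $\mu(G)<t$.*

Indeed, a point of this intersection lies in no such $G$. A point outside one of the polytopes is separated from it by an open halfspace of mass at most $\mu(G)$.

**(D2)** *Every convex set $H$ with $\mu(H)\ge(d+1)t$ meets $D_t(\mu)$.*

Indeed, any $d+1$ of the polytopes $\operatorname{conv}((H\cap\operatorname{supp}\mu)\setminus G)$ with $\mu(G)<t$ share a support point. Now apply Helly's theorem and (D1).

A placement rule has *leak* $(\varepsilon_h)_{h\ge1}$ if, for all data, all $h$ and all $S\subseteq[N]$,

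$$\frac1N\sum_{j\in S}Q_{h,j}\big(\mathbb R^d\setminus D_h(S)\big)\le\varepsilon_h.\tag{2}$$

In words, seeds from $S$ rarely produce patterns that are not deep inside $S$, although the rule does not know $S$. All choices in our constructions are described by semialgebraic conditions on the data, so they can be made measurably.

### 3.3 Theoretical analysis of the convex deficit

**Theorem 1** *Let $1\le q\le d/2$. For every $N$ and $\delta\in(0,1)$ there is a distribution $P$ with a bounded density and the following property. With probability at least $1-\delta$, some convex set $C$ with $P(C)\ge1-\delta$ contains no affine combination of $q$ or fewer samples. In particular, $R(N,q)=1$.*

**Theorem 2** *There are constants $c_d,\gamma_d>0$ and an over-sampler with $\lfloor d/2\rfloor+1$ parents such that, for every $P$ and every number $M\ge N$ of patterns,*

$$\mathbb E\,\Delta(P,Q)\le c_d\left(\frac{\log(2N)}N\right)^{\gamma_d}.$$

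*For fixed $d$, it runs in time polynomial in $N$ and $M$ in the real-number model.*

Together, these theorems show that $R(N,q)\to0$ if and only if $q\ge\lfloor d/2\rfloor+1$.

**Theorem 3**

*(a) There is an over-sampler with $d$ parents such that, for every $P$ and every $M\ge N$,*

$$\mathbb E\,\Delta(P,Q)\le\begin{cases}c\,(\log(2N)/N)^{1/d},&d\ge3,\\ c\,(\log(2N))^{3/2}N^{-1/2},&d=2,\end{cases}$$

*where $c$ is an absolute constant.*

*(b) For every over-sampler, interpolating or not, and every $N$, there is a distribution $P$ with a bounded density such that $\mathbb E\,\Delta(P,Q)\ge N^{-1/d}/(20d)$.*

The upper bounds rest on three lemmas. The first turns a property of finite point sets into a guarantee for the unknown distribution. The other two construct placement rules.

**Lemma 1** *Run Algorithm 1 with $M\ge N$ and a placement rule of leak $(\varepsilon_h)$. Let $\bar\varepsilon=\mathbb E\,\varepsilon_h$, with $h$ as in the algorithm. Then, for every $P$,*

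$$\mathbb E\,\Delta(P,Q)\le3\bar\varepsilon+2/N.$$

**Lemma 2** *There is a placement rule with $\lfloor d/2\rfloor+1$ parents and leak $\varepsilon_h=3(h/N)^{\gamma_d}$, where $0<\gamma_d\le1/4$. For fixed $d$ it is computable in polynomial time.*

**Lemma 3** *There is a placement rule with $d$ parents and leak $\varepsilon_h=\min\{1,(2(d+1)h/N)^{1/d}\}$.*

#### Proof of Theorem 1

Let $\Gamma(t)=(t,t^2,\dots,t^d)$ and $s=\delta/N^2$. Let $P$ be the law of $\Gamma(T)+\eta V$, where $T$ is uniform on $[0,1]$ and $V$ is independent and uniform on the unit ball. The number $\eta>0$ is chosen below. Write $X_j=\Gamma(T_j)+\eta V_j$. With probability at least $1-\delta$, the $T_j$ are pairwise at least $s$ apart. Assume this event. Implicit constants below depend only on $d$ and $s$.

Let $J\subseteq[N]$ with $1\le|J|\le q$. Since $2|J|\le d$, there is an affine function $f_J$ with bounded coefficients such that

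$$f_J(\Gamma(t))=\prod_{j\in J}(t-T_j)^2.$$

Thus $f_J(X_j)=O(\eta)$ for $j\in J$.

The points $\Gamma(T_j)$, $j\in J$, are affinely independent, and the $s$-separated parameter tuples form a compact set. Hence, for small $\eta$, there is an affine function $g_J$ with coefficients $O(\eta)$ that agrees with $f_J$ at each $X_j$, $j\in J$. The function $f_J-g_J$ vanishes on the affine hull of these samples.

Let $C$ be the convex hull of

$$\{\Gamma(t)+\eta v:\ t\in[0,1],\ \|v\|\le1,\ |t-T_j|\ge s\text{ for all }j\in[N]\}.$$

On this set, and hence on $C$, we have $f_J-g_J\ge s^{2q}-O(\eta)$. Choose $\eta$ so that this is positive. Then $C$ misses all the affine hulls, while $P(C)\ge1-2Ns\ge1-\delta$. ∎

#### Proof of Lemma 1

We peel halfspaces off the sample around a convex set. A piece with $k$ samples has a relative sampling error of order $\sqrt{\Lambda/k}$. The law of $h$ is chosen so that the probability of $h>k$ compensates for this error.

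**Step 1: An inequality for chains.** Let $Y_1,\dots,Y_m$ be independent. Let $n(E)$ count those in $E$, and put $\bar n(E)=\mathbb E\,n(E)$. Consider a fixed rooted tree with at most $(2N)^{d+1}$ children per node. Each non-root node carries a measurable set $E$ and a number $\lambda\in(0,1]$. The sets along any path from the root are disjoint.

We claim that, with probability at least $1-1/N$, every path $(E_t,\lambda_t)_{t\le T}$ from the root satisfies

$$\sum_{t\le T}w_t\big[\lambda_tn(E_t)-\lambda_t(1+\lambda_t)\bar n(E_t)-\Lambda\big]\le0\quad\text{for all }w_1\ge\dots\ge w_T\ge0.\tag{3}$$

For a fixed path, disjointness and the bound $e^\lambda-1\le\lambda(1+\lambda)$ give

$$\mathbb E\,e^{\sum_t\lambda_tn(E_t)}=\prod_i\Big(1+\sum_t(e^{\lambda_t}-1)\Pr(Y_i\in E_t)\Big)\le e^{\sum_t\lambda_t(1+\lambda_t)\bar n(E_t)}.$$

By Markov's inequality, the sum in (3) with all $w_t=1$ is positive with probability at most $e^{-T\Lambda}$. The union bound over all paths is at most $\sum_{T\ge1}(2N)^{-T}\le1/N$. Outside this event all partial sums are nonpositive, and summation by parts gives (3).

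We will also use the fact that open halfspaces cut at most $2n^d$ subsets from $n$ points (Cover, 1965).

**Step 2: Peeling.** Let $C$ be compact, convex and nonempty. Start with $S_0=[N]$. Among open halfspaces disjoint from $C$, choose $G_t$ containing the largest number $k_t$ of samples indexed by $S_{t-1}$. Stop if $k_t<36\Lambda$. Otherwise delete these indices to obtain $S_t$.

If there are $T$ deletions, then $k_1\ge\dots\ge k_T\ge36\Lambda$. Put

$$\lambda_t=\sqrt{\Lambda/k_t},\qquad\kappa=\frac1N\sum_{t\le T}k_t,\qquad\sigma=\frac1N\sum_{t\le T}\lambda_tk_t.$$

The $\lambda_t$ are nondecreasing and at most $1/6$.

For $0\le t\le T$, let $S_t^h=S_i$, where $i$ is the number of $s\le t$ with $k_s\ge h$. If $h\ge36\Lambda$, every open halfspace disjoint from $C$ contains fewer than $h$ samples from $S_T^h$. Every point outside $C$ lies in such a halfspace. Therefore

$$D_h(S_T^h)\subseteq C.\tag{4}$$

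**Step 3: A second sample.** Let $X_1',\dots,X_N'$ be an independent sample from $P$, with empirical distribution $P'$. Condition on the unordered pairs $\{X_j,X_j'\}$. The $X_j$ are then independent, each uniform on its pair.

Build a tree in which each node has one child for each pair $(G,k)$. Here $G$ is a subset of the $2N$ points cut by an open halfspace, and $k$ is an integer in $[36\Lambda,N]$. The child carries $\lambda=\sqrt{\Lambda/k}$ and the part of $G$ not covered by its ancestors. Each node has at most $(2N)^{d+1}$ children.

The peeling of any $C$ is a path in this tree. Let $k_t'$ count the points of the second sample in $G_t\setminus\bigcup_{s<t}G_s$. Along this path, $n(E_t)=k_t$ and $\bar n(E_t)=(k_t+k_t')/2$. Apply (3) with $w_t=2/(\lambda_t(1+\lambda_t))$, and use $\Lambda=\lambda_t^2k_t$:

$$\sum_tk_t'\ge\sum_tk_t\,\frac{1-3\lambda_t}{1+\lambda_t}\ge\sum_tk_t(1-4\lambda_t).$$

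All these points lie outside $C$. Hence, with probability at least $1-1/N$, every $C$ satisfies

$$P'(C)\le1-\kappa+4\sigma.\tag{5}$$

**Step 4: The synthetic patterns.** Now condition on the original sample. The $M$ triples $(h,I,Z)$ of Algorithm 1 are independent and identically distributed. Define the decreasing events

$$F_t=\{I\in S_t^h,\ Z\in D_h(S_t^h)\},\qquad0\le t\le T.$$

By (4), $F_T$ implies $Z\in C$. Since $\Pr(h>k_s)=6\lambda_s$,

$$a_t:=\Pr(I\in S_t^h)=1-\frac1N\sum_{s\le t}(1-6\lambda_s)k_s.$$

Applying (2) for each value of $h$ gives $a_t-\bar\varepsilon\le\Pr(F_t)\le a_t$. Put $g_t=\Pr(F_{t-1}\setminus F_t)$. Then

$$\sum_{t\le T}g_t\le1-a_T+\bar\varepsilon,\qquad\sum_{s=t}^Tg_s\le\frac1N\sum_{s=t}^Tk_s+\bar\varepsilon.$$

Multiply the second inequality by $\lambda_t-\lambda_{t-1}\ge0$, with $\lambda_0=0$, and sum over $t$. This gives $\sum_t\lambda_tg_t\le\sigma+\bar\varepsilon$.

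Consider the tree of all chains $S_0\supset\dots\supset S_t$ obtained by halfspace deletions of nonincreasing sizes at least $36\Lambda$. Each node has at most $2N^d$ children. A node determines $E_t=F_{t-1}\setminus F_t$ and $\lambda_t$, without reference to $C$. Apply (3) to the triples, with $w_t=1/(M\lambda_t)$. With probability at least $1-1/N$, every $C$ satisfies

$$\frac1M\sum_tn(E_t)\le\sum_t(1+\lambda_t)g_t+\frac NM\sigma\le1-a_T+2\sigma+2\bar\varepsilon.$$

Let $\theta$ be the fraction of triples outside $F_0$. It does not depend on $C$, and $\mathbb E\,\theta\le\bar\varepsilon$. Since $a_T=1-\kappa+6\sigma$,

$$Q(C)\ge1-\theta-\frac1M\sum_tn(E_t)\ge1-\kappa+4\sigma-\theta-2\bar\varepsilon.\tag{6}$$

By (5) and (6), $\Delta(P',Q)\le\theta+2\bar\varepsilon$ with probability at least $1-2/N$. Finally, $P'$ is independent of $Q$ and has mean $P$. Jensen's inequality gives

$$\mathbb E\,\Delta(P,Q)\le\mathbb E\,\Delta(P',Q)\le3\bar\varepsilon+2/N.\qquad∎$$

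#### Proof of Lemma 2 and Theorem 2

Put $q=\lfloor d/2\rfloor+1$ and $\alpha=2^{-(d+2)}(d+1)^{-2}$.

**Step 1: Deep points with few parents.** We show that, for every finitely supported probability measure $\nu$, the region $D_\alpha(\nu)$ contains a convex combination of at most $q$ support points.

By (D1) and (D2), this region is compact, convex and nonempty. Suppose the claim fails. Then each nonempty set $V$ of at most $q$ support points lies in a closed halfspace $H_V$ disjoint from the region. By (D2), $\nu(H_V)<(d+1)\alpha$.

Draw $Y_1,\dots,Y_{d+2}$ independently from $\nu$. By Radon's theorem, the indices split into two parts whose convex hulls meet. The smaller part $J$ has at most $q$ elements. So $H_{\{Y_j:j\in J\}}$ contains some $Y_i$ with $i\notin J$.

For fixed $J$ and $i\notin J$, this event has probability less than $(d+1)\alpha$. A union bound gives $1<2^{d+2}(d+1)^2\alpha=1$, a contradiction.

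**Step 2: A hierarchy of groups.** We use the partition theorem of Matoušek (1992). For $n$ distinct points in $\mathbb R^d$ and $2\le s<n$, there is a partition into classes of between $s$ and $2s$ points with the following property. For every hyperplane, at most $b_d(n/s)^{1-1/d}$ classes have points strictly on both sides. The constant $b_d$ depends only on $d$, and for fixed $d$ the partition is computable in polynomial time.

Fix an integer $r\ge3$ with $4b_dr^{-1/d}\le\alpha/2$. Take $s=\lceil n/r\rceil$ if $n>r$, and use singletons otherwise. Any group of $n$ points is thereby divided into at most $r$ children. For every open halfspace, the children that it splits contain at most $\alpha n/2$ points in total. Repeated points are handled by first applying a perturbation small enough to preserve every subset cut by a halfspace.

If $h>N$, let the rule return the seed, since the claimed leak is then trivial. Otherwise put $L=\lfloor\log_r\sqrt{N/h}\rfloor$ and subdivide recursively to depth $L$. Each seed $j$ lies in a chain of groups

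$$[N]=B_0\supseteq B_1\supseteq\dots\supseteq B_L.$$

If $L=0$, return the seed. If $L\ge1$, let $\nu_j$ be the average of the empirical distributions of $B_0,\dots,B_{L-1}$. Return a point $z_j\in D_\alpha(\nu_j)$ given by Step 1.

This point can be found in polynomial time. There are at most $N^q$ simplices to test, and (D1) describes the region by at most $2N^d$ polytopes.

**Step 3: The leak.** Fix $S$ and suppose $L\ge1$. Call a group *thin* if it contains fewer than $h$ indices of $S$. Let $p(B)$ be the fraction of $B$ that lies in thin children.

Suppose $z_j\notin D_h(S)$. Then some open halfspace $G\ni z_j$ contains fewer than $h$ points of $S$. Every child contained in $G$ is thin, so the fraction of $B_l$ in $G$ is at most $p(B_l)+\alpha/2$. Since $\nu_j(G)\ge\alpha$,

$$\sum_{l<L}p(B_l)\ge L\alpha/2.\tag{7}$$

Choose the seed uniformly from $[N]$, and set

$$W_l=\mathbf 1\{B_l\text{ is not thin}\}\,\exp\Big(\sum_{i<l}p(B_i)\Big).$$

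Given $B_0,\dots,B_l$, the next group is thin with probability $p(B_l)$. Children of thin groups are thin, and $(1-p)e^p\le1$. Hence $\mathbb E\,W_L\le W_0\le1$.

By Markov's inequality, at most a fraction $e^{-L\alpha/2}$ of the seeds satisfy (7) and have a last group that is not thin. The thin last groups contain at most $hr^L$ indices of $S$ in total. The left side of (2) is therefore at most

$$e^{-L\alpha/2}+\frac{hr^L}N\le e^{\alpha/2}\Big(\frac hN\Big)^{\gamma_d}+\sqrt{\frac hN}\le3\Big(\frac hN\Big)^{\gamma_d},\qquad\gamma_d=\frac{\alpha}{4\log r}.$$

This bound also holds when $L=0$, since its first term is then 1. Lemma 2 follows.

In Algorithm 1, $h\le72\Lambda/U^2$ and $\mathbb E\,U^{-2\gamma_d}\le2$. Hence $\bar\varepsilon\le6(72\Lambda/N)^{\gamma_d}$, and Lemma 1 proves Theorem 2. ∎

#### Proof of Lemma 3 and Theorem 3(a)

We use the sharp fractional Helly theorem of Kalai (1984). Suppose that at most a fraction $p$ of the $d$-element subfamilies of $n$ convex sets in $\mathbb R^{d-1}$ have empty intersection. Then some point lies in at least $(1-p^{1/d})n$ of the sets.

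Repeating sets in proportion to given weights and letting $n\to\infty$ yields the following form.

**(H)** *Let a random compact convex subset of $\mathbb R^{d-1}$ take finitely many values. If it misses each point with probability at least $e$, then $d$ independent copies have empty intersection with probability at least $e^d$.*

Empty values are allowed. In the finite families, replace them by distinct points outside all the other sets.

**Step 1: A finite game.** Fix the data and $h$. By (D1), a nonempty intersection of one or more regions $D_h(S)$ is a finite intersection of convex hulls of data points. A boundary point of this intersection lies on the boundary of one of those hulls, and so in one of its supporting hyperplanes. By Carathéodory's theorem in that hyperplane, the point has at most $d$ parents.

Let $A$ consist of the data and one such point from each nonempty intersection. One player chooses $(a_1,\dots,a_N)\in A^N$, and the other chooses $S\subseteq[N]$. The first player pays

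$$\frac1N\,\#\{j\in S:\ a_j\notin D_h(S)\}.$$

We show that the value of this game is at most $\varepsilon_h$. The marginals of an optimal mixed strategy then form the required rule.

By the minimax theorem, we may fix a distribution $\pi$ of $S$. Put

$$e_j=\min_{a\in\mathbb R^d}\pi\{S:\ j\in S,\ a\notin D_h(S)\}.$$

By the choice of $A$, this minimum is attained in $A$. It remains to bound the average of the $e_j$.

**Step 2: Slicing through the seed.** Let $\Pi_j$ be the hyperplane through $x_j$ orthogonal to the first coordinate axis. Let $T\subseteq[N]$. If both closed sides of $\Pi_j$ contain at least $(d+1)h$ points of $T$, then $D_h(T)$ meets both sides by (D2). By convexity it meets $\Pi_j$. Ordering $T$ by the first coordinate, we obtain

$$\#\{j\in T:\ D_h(T)\cap\Pi_j=\emptyset\}\le2(d+1)h.\tag{8}$$

Draw $S_1,\dots,S_d$ independently from $\pi$, and let $T=\bigcap_iS_i$. For each $j$ with $e_j>0$, put $\pi_j=\pi\{S\ni j\}$. Conditionally on $j\in S$, the set $D_h(S)\cap\Pi_j$ misses each point of $\Pi_j$ with probability at least $e_j/\pi_j$. Since $D_h(T)\subseteq\bigcap_iD_h(S_i)$, statement (H) gives

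$$\Pr\big(j\in T,\ D_h(T)\cap\Pi_j=\emptyset\big)\ge\pi_j^d\,(e_j/\pi_j)^d=e_j^d.$$

Summing over $j$ and using (8) gives $\sum_je_j^d\le2(d+1)h$. By Jensen's inequality,

$$\frac1N\sum_je_j\le\left(\frac{2(d+1)h}N\right)^{1/d}.$$

The payoff never exceeds 1, so Lemma 3 follows.

**Step 3: The rate.** Put $b=144(d+1)\Lambda/N$. Then $\bar\varepsilon\le\mathbb E\min\{1,(b/U^2)^{1/d}\}$. For $d\ge3$, this is at most $\frac d{d-2}b^{1/d}\le3b^{1/d}$. For $d=2$, it is at most $\sqrt b\,(1+\max\{0,\log(1/\sqrt b)\})$. The factor $(144(d+1)(d+2))^{1/d}$ is bounded in $d$, so Lemma 1 proves Theorem 3(a). ∎

#### Proof of Theorem 3(b)

We construct $d+1$ families of thin convex sets. A pattern can belong to a set from every family only by locating a cluster that was never observed.

**Step 1: A bent lattice.** Identify $\mathbb R^d$ with $\mathcal E=\{z\in\mathbb R^{d+1}:z_0+\dots+z_d=0\}$. Put $n=\lceil(2(d+1)N)^{1/d}\rceil$, so that $n\le4N^{1/d}$. Let $\mathcal U$ be the set of the $n^d$ integer points $u\in\mathcal E$ with $1\le u_1,\dots,u_d\le n$. For $0\le i\le d$ and $\eta>0$, define

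$$\phi_i(u)=\|u\|^2-(d+1)u_i^2,\qquad\psi_{u,i}(z)=z_i-\eta\,\nabla\phi_i(u)\cdot z.$$

Since $\sum_i\phi_i=0$, the point $y^0(u)=u+\eta\phi(u)$ lies in $\mathcal E$, and $\sum_i\psi_{u,i}=0$ on $\mathcal E$. For distinct $u,v\in\mathcal U$ with $u_i=v_i$,

$$\psi_{u,i}\big(y^0(v)-y^0(u)\big)=\eta\,\phi_i(v-u)+O(\eta^2)=\eta\|v-u\|^2+O(\eta^2).$$

Choose $\eta$, and then $\rho>0$, so small that all points $y(u)\in\mathcal E$ within distance $\rho$ of $y^0(u)$ satisfy

$$\|y(u)-u\|\le\frac1{4(d+1)},\qquad\psi_{u,i}\big(y(v)-y(u)\big)\ge\frac\eta2\quad(u\ne v,\ u_i=v_i).\tag{9}$$

Draw the centers $y(u)$ independently and uniformly from these balls of radius $\rho$. Given the centers, let $P$ be the equal mixture of the uniform distributions on the balls $B(y(u),\tau)$ in $\mathcal E$. The radius $\tau\le1/(4(d+1))$ is chosen last. Implicit constants below depend on neither $\tau$ nor the centers.

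**Step 2: The convex sets.** Call $u$ *unseen* if no sample comes from its ball. Let $C_{i,a}$ be the convex hull of the balls of the unseen $u$ with $u_i=a$. There are at most $2dn$ such sets. Every $z\in C_{i,a}$ satisfies $|z_i-a|\le1/(2(d+1))$, so for fixed $i$ the sets are disjoint. Moreover,

$$\sum_{i,a}P(C_{i,a})\ge(d+1)(1-N/n^d)\ge d+\tfrac12.\tag{10}$$

Suppose $z\in C_{i,u_i}$ for every $i$. Then $|\sum_iu_i|\le1/2$, so $u=(u_0,\dots,u_d)\in\mathcal U$. For each $i$, the point $z$ is within $\tau$ of a convex combination of unseen centers $y(v)$ with $v_i=u_i$. Let $s_i$ be the total weight of the $v\ne u$ in this combination. By (9),

$$\psi_{u,i}(z-y(u))\ge\eta s_i/2-O(\tau).$$

The left sides sum to zero, so every $s_i=O(\tau)$. For small $\tau$, it follows that $u$ is unseen and $\|z-y(u)\|\le b'\tau$ for a constant $b'$.

Let $W$ be the union of the balls $B(y(u),b'\tau)$ over unseen $u$. A point outside $W$ lies in at most $d$ of the sets, so $\sum_{i,a}Q(C_{i,a})\le d+Q(W)$. Together with (10), this gives

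$$2dn\,\Delta(P,Q)\ge\tfrac12-Q(W).$$

**Step 3: Unseen centers cannot be guessed.** Given the samples and $Q$, the unseen centers are still uniform on their balls of radius $\rho$. Hence $\mathbb E\,Q(W)\le n^d(b'\tau/\rho)^d$, which is at most $1/10$ for small $\tau$. Averaged over the centers,

$$\mathbb E\,\Delta(P,Q)\ge\frac1{5dn}\ge\frac{N^{-1/d}}{20d}.$$

Some choice of centers satisfies the same bound. ∎

## 4 Applications and results

**SMOTE and its variants.** For $d\ge4$, Theorem 1 covers every method that places patterns on lines through two minority samples. Changing the neighbors, the metric or the weights does not help, and neither does extrapolation.

Taking $\eta=0$ in that proof and letting $s\to0$ gives a single distribution for which the deficit is 1 at every $N$. For $d=4$, it is the law of the polynomial features $(T,T^2,T^3,T^4)$ of a uniform variable.

Adding symmetric noise to the patterns still leaves a worst-case expected deficit of at least $1/2$. A convex set that misses $z$ cannot contain both $z+\xi$ and $z-\xi$.

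For $d=2,3$, two parents suffice, but SMOTE does not use them in a way that succeeds.

**Proposition 1** *Let $d\ge2$, $1\le K<N$ and $\delta\in(0,1)$. There are a distribution $P$ with a density and a halfspace $H$ such that $P(H)=1/2$, while a SMOTE pattern falls in $H$ with probability at most $1/4+2\delta$.*

*Proof* Let $X=(Y,\eta V)$, where $Y$ is uniform on $[0,1]^{d-1}$ and $V$ is independent and uniform on $[0,\delta]\cup[1,1+\delta]$. Put $H=\{z:z_d\le\eta\delta\}$. For small $\eta$, the neighbor ranks agree with those computed from $Y$ alone, with probability at least $1-\delta$.

Under the latter ranks, the two parents have independent values of $V$. The pattern lies in $H$ only if both values are low, or if one is high and has interpolation weight at most $\delta$. These events have total probability at most $1/4+\delta$. ∎

**Multi-modal classes.** If $A$ is a union of $m$ disjoint Borel convex sets, then (1) gives

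$$P(A)\le Q(A)+m\,\Delta(P,Q).\tag{11}$$

Suppose the minority class is supported on $m$ disjoint convex sub-concepts. Each receives at least its probability minus $\Delta$, and at most a fraction $m\Delta$ of the patterns falls outside the class. Algorithm 1 needs no knowledge of the number, shape or separation of the sub-concepts. Since the complement of a halfspace is convex, we also have $|P(H)-Q(H)|\le\Delta$ for every halfspace $H$.

**Classification.** Inequality (11) remains valid when $A$ is chosen after seeing the patterns. Suppose a trained classifier assigns such a set $A$ to the majority class. Then

$$\text{true sensitivity}\ \ge\ \text{sensitivity on the synthetic patterns}-m\Delta,$$

with no restriction on the complexity of the convex pieces. In contrast, let $d\ge4$ and take the majority region to be the set $C$ of Theorem 1 with $q=2$. This classifier has sensitivity 1 on all real and SMOTE patterns, and true sensitivity at most $\delta$. Our bounds concern sensitivity only and do not control specificity.

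**Scope.** The guarantee must be one-sided. Let $P$ be uniform on a circle and let $Q$ be finitely supported. The closed disk, and the convex hull of the patterns in it, have the same $Q$-measure. Their true probabilities are 1 and 0.

The lower bounds are worst-case statements. For each fixed density, the deficit of the real sample does tend to zero (Ranga Rao, 1962). Theorem 1 shows that it does so at no uniform rate.

## 5 Conclusions and future work

Synthetic patterns can give every convex region nearly its true share, uniformly over all minority distributions, although real samples cannot. In dimension $d\ge2$, interpolation achieves this exactly when $\lfloor d/2\rfloor+1$ or more parents are allowed. With $d$ parents it reaches the best possible exponent, $1/d$.

Three questions remain open.

- The exponent $\gamma_d$ in Theorem 2 is very small, and we have not determined the best exponent for $d/2<q<d$.
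- The rule in Theorem 3 solves a game of exponential size. We do not know whether its rate can be attained in polynomial time.
- The bounds in Theorem 3 differ by logarithmic factors and a factor of order $d$.
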